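# RADIUS FLOORS AND RADIUS COLLAPSE IN RANDOM PRE-NORMALIZED DECODERS: SHARP DEPTH THRESHOLDS OVER ALL PROMPTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine when the hidden-state radii of a randomly initialized pre-RMS decoder are controlled uniformly over all prompts. The model has width $d$, $L$ blocks, $H$ rotary attention heads, SwiGLU branches, and residual coefficient $\lambda\le L^{-1/2}$. The governing quantity is a gain of the form $(1+c\lambda\sqrt H)^L=d^\gamma$. For $\gamma<1/4$, all states of all prompts, of every length, lie in a fixed annulus. For $1/4<\gamma<1/2$, the radius floor survives, but the largest radius is $d^{2\gamma-1/2+o(1)}$. For $\gamma>1/2$ there is no floor: a discrete prompt brings the final state arbitrarily close to any prescribed bounded vector, including zero.

The uniform bounds hold for arbitrary query and key matrices. The matching constructions assume a large rotary base. They apply to any vocabulary of at least three tokens after a rank-one change of relative size $d^{-1/2+o(1)}$ in each query matrix, and to the unmodified initialization when the vocabulary is large. With polylogarithmically many heads, a polynomial vocabulary and prompts of polynomial length suffice. With fixed $H$ and $\lambda=L^{-1/2}$, the floor is lost at depth $\Theta(\log^2d)$.

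## 1 INTRODUCTION

Stability and capacity bounds for normalized networks often require hidden states to stay away from zero on every input. Anonymous (2027) derives such a floor from a budget on the total amplitude of the residual branches. On public checkpoints that budget is exceeded by more than six orders of magnitude, although no sampled radius collapses, and closing the gap is left open. Either the certificate is loose, or the uniform floor is false and sampling misses the inputs that violate it.

We settle this question for Gaussian weights, where both explanations occur. Below a critical depth there is a floor over prompts of unbounded length, even though the amplitude certificate fails by a factor of at least $d^{1/2-o(1)}$. Above that depth, a prompt can place the hidden state near any prescribed target.

The mechanism is a difference between the two branches. Consider the Gaussian width of the set of reachable states. A feedforward branch reads the state to which it writes, so it adds to this width in quadrature. An attention head reads another position, which the prompt can fill independently, so it adds linearly. The width therefore grows exponentially with depth while typical radii remain bounded.

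The paper has three main results.

1. In §3, we prove floors, ceilings, and directional bounds that are uniform over all prompts and all attention patterns.
2. In §4, we construct prompts that attain the same exponents. Past the threshold they reach arbitrary bounded targets.
3. We show that such prompts exist at the unmodified initialization, including a regime in which vocabulary, rotary base, and prompt length are all polynomial in the width.

### 1.1 Related literature

The closest work is Anonymous (2027), whose deterministic floor is also independent of the query and key weights. Signal-propagation theory for random transformers usually fixes the input before drawing the weights (Hron et al., 2020; Noci et al., 2022). Gibson & Reisinger (2026) obtain bounds independent of the number of tokens in a different limit, where the depth and head count of an unmasked model diverge. Giryes et al. (2016) study random feedforward layers through Gaussian width.

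Random transformers are known to be universal when one may choose continuous prompt vectors or input embeddings (Hsu & Lai, 2026; Liu et al., 2026). Our prompts are discrete. Mishra et al. (2026) show that a steered activation is almost surely not attained exactly by any prompt; our threshold concerns approximate attainment. Massive activations were documented by M. Sun et al. (2024), and S. Sun et al. (2026) identify SwiGLU as a quadratic amplifier that produces them.

Our construction adapts the sign method of Goodfellow et al. (2015). Its analysis uses Gaussian conditioning, as in Montanari & Wu (2022). Positional heads built from rotary encodings appear in Barbero et al. (2025). The transfer from a planted model to the unmodified one uses the second-moment method of Ingster & Suslina (2003).

## 2 Setup and the floor question

Hidden states are column vectors divided by $\sqrt d$, so the RMS radius is the Euclidean norm. Write $\hat x=x/\|x\|$. Fix $\nu\in(0,1]$ and let $\mathcal N(h)=h/\sqrt{\|h\|^2+\nu}$, a $\nu^{-1/2}$-Lipschitz map.

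For a prompt $X$ over a vocabulary $\mathcal V$, set $h_t^0=E_{X_t}$. With $z_t=\mathcal N(h_t^{s-1})$, block $s$ computes

$$\tilde h_t^s=h_t^{s-1}+\lambda O_s\Big(V_{s,j}\sum_{t'\le t}\pi^{s,j}_{tt'}z_{t'}\Big)_{j=1}^H,\qquad h_t^s=\tilde h_t^s+\lambda D_s\phi_s(\mathcal N\tilde h_t^s),\tag{1}$$

where $\phi_s(z)=n^{-1/2}\operatorname{swish}(A_sz)\odot B_sz$. The attention weights are the causal softmax of the logits

$$d_h^{-1/2}\langle R^{t-t'}Q_{s,j}z_t,K_{s,j}z_{t'}\rangle,\qquad d_h=d/H.\tag{2}$$

Here $R$ rotates the $i$th coordinate pair by $\omega_i=\Theta^{-2i/d_h}$, for $0\le i<d_h/2$ and a base $\Theta\ge2$.

All weights are independent, and the embeddings are uniform on the unit sphere. The matrices $V_{s,j}\in\mathbb R^{d_h\times d}$, $O_s\in\mathbb R^{d\times d}$, and $D_s\in\mathbb R^{d\times n}$ have $N(0,1/d)$ entries. The matrices $Q_{s,j},K_{s,j}\in\mathbb R^{d_h\times d}$ and $A_s,B_s\in\mathbb R^{n\times d}$ have $N(0,1)$ entries. This is fan-in initialization in the rescaled coordinates.

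Throughout, $d\to\infty$ with

$$\Lambda:=LH\lambda^{-1}\log(d\Theta)=d^{o(1)},\qquad \log|\mathcal V|=d^{o(1)},\qquad L\lambda^2\le1,\qquad d\le n=O(d).$$

Constants $c,C>0$ may depend on $\nu$ and on the bound for $n/d$. Put $\theta=\lambda\sqrt H$ and define the gains

$$\Gamma_+=\Big(1+\frac{\theta}{\sqrt{1+\nu}}\Big)^L,\qquad \Gamma_-=\Big(1+\frac{\theta}{\sqrt{1+\nu+2L\lambda^2}}\Big)^L.\tag{3}$$

The question is whether $\inf_{X,t,s}\|h_t^s\|$ stays bounded away from zero. The prompt may depend on the weights and may have any length.

| Gain $d^\gamma$ | Smallest radius | Largest radius | Largest projection on a fixed direction |
|---|---|---|---|
| $0<\gamma<1/4$ | $1-o(1)$ | $O(1)$ | $d^{\gamma-1/2+o(1)}$ |
| $1/4<\gamma<1/2$ | $1-o(1)$ | $d^{2\gamma-1/2+o(1)}$ | $d^{\gamma-1/2+o(1)}$ |
| $\gamma>1/2$ | $o(1)$ | at least $d^{1/2-o(1)}$ | exceeds any constant |

Table 1: The three phases in the settings of §4, when $\Gamma_\pm=d^{\gamma+o(1)}$.

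## 3 A radius floor for every prompt

**Theorem 3.1 (Uniform radius control).** *Fix $\gamma\in(0,1/2)$, $\eta>0$, and a deterministic unit vector $u$. Suppose $\Gamma_+\le d^\gamma$. With probability $1-o(1)$, simultaneously for all query and key matrices, prompts, positions, and sublayers, every hidden state satisfies*

$$1-o(1)\le\|h\|\le C+d^{2\gamma-1/2+\eta}.$$

*On the same event, every final state satisfies $\langle u,h_t^L\rangle\le d^{\gamma-1/2+\eta}$.*

*Proof sketch.* Allow each head to select any convex combination of reachable normalized states. Attention then multiplies the expected Gaussian width by about $1+\theta/\sqrt{1+\nu}$ at most, and SwiGLU by at most $1+C\lambda^2$. While the width is polynomially smaller than $\sqrt d$, every update is nearly orthogonal to every current state. See Appendix A. □

**Remark 3.2 (Comparison with the amplitude budget).** For these weights, the budget of Anonymous (2027) has order $L\theta+L\lambda\sqrt d$ and must be below one. Theorem 3.1 removes the second term and allows the first to reach order $\log d$. For bounded $\theta$, §4 shows that this order is optimal.

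**Proposition 3.3 (Sampling does not detect collapse).** *Fix $\epsilon>0$. Choose at most $\exp(d^{1-\epsilon})$ prompt–position pairs independently of the weights. Whatever the gain, with probability $1-o(1)$ their states have radius at least $1-o(1)$ at every sublayer. In particular, this holds simultaneously for all prompts of length at most $d^{1-2\epsilon}$.*

*Proof.* See Appendix A.

## 4 Massive activations and collapse

The constructions apply in three settings.

**(a) Small perturbation.** We have $|\mathcal V|\ge3$ and $\Theta\ge(H+1)^{3L}$. Each $Q_{s,j}$ is changed by an explicit matrix of rank at most one and norm at most $\Lambda^{11}$, depending only on $K_{s,j}$ and the embeddings. For comparison, $\|Q_{s,j}\|_{\rm op}\asymp\sqrt d$.

**(b) Large vocabulary.** The initialization is unmodified, $\Theta\ge(H+1)^{3L}$, and $\log|\mathcal V|\ge\Lambda^{24}$.

**(c) Polynomial sizes.** The initialization is unmodified and $\lambda=L^{-1/2}$. For some constant $C_0$, we have $\log^3d\le H\le\log^{C_0}d$ and $L\le C_0\log d/\log\log d$. Both $|\mathcal V|$ and $\Theta$ are polynomial in $d$, of sufficiently large degree depending on $C_0$.

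**Theorem 4.1 (Matching prompts).** *Fix $\gamma,\eta>0$, suppose $\Gamma_-\ge d^\gamma$, and put $\bar\gamma=\min\{\gamma,1/2\}$. In each of (a), (b), and (c), each of the following holds with probability $1-o(1)$. Here $h$ is the final state at the last position.*

1. *Given a deterministic unit vector $u$, some prompt has $\langle u,h\rangle\ge d^{\bar\gamma-1/2-\eta}$.*
2. *If $\gamma>1/4$, some prompt has $\|h\|\ge d^{2\bar\gamma-1/2-\eta}$.*
3. *If $\gamma>1/2$, then given a deterministic $y$ with $\|y\|=O(1)$, some prompt has $\|h-y\|\le\eta$.*

*The prompts have length $(H+1)^L$ in (a) and (b), and length $d^{O(1)}$ in (c).*

*Proof sketch.* First suppose that head $j$ of block $s$ looks back exactly $j(H+1)^{s-1}$ positions. The last state is then computed along a tree. Pull the desired direction back through the output and value matrices, and choose the better of two tokens at each leaf. The alignment starts at order $d^{-1/2}$ and grows by the gain (Appendix B). A rank-one query change produces this attention pattern (Appendix C). A large vocabulary makes the change statistically undetectable. In (c), the first few blocks assemble enough composite tokens to play the same role (Appendix D). □

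**Corollary 4.2 (Depth thresholds).** *In these settings, if $L\lambda^2\to0$ or $\theta\to\infty$, then $\log\Gamma_-\sim\log\Gamma_+$ and both thresholds in Table 1 are sharp. For $\lambda=L^{-1/2}$ we have the following.*

- *For $H\asymp\log^4d$, the ceiling is lost at $L\sim\frac16\frac{\log d}{\log\log d}$ and the floor at $L\sim\frac13\frac{\log d}{\log\log d}$.*
- *For fixed $H$ and $\epsilon>0$, there is a floor if $L\le(1-\epsilon)\frac{1+\nu}{4H}\log^2d$, and none if $L\ge(1+\epsilon)\frac{3+\nu}{4H}\log^2d$.*

*Proof.* Take logarithms in (3). Apply Theorems 3.1 and 4.1, with $y=0$ for the loss of the floor. □

## 5 Discussion and Limitations

Positive sampled radii are compatible with the absence of a uniform floor. Past the threshold, a floor must use information about the input distribution or restrict the context length. Conversely, below the threshold even unbounded query and key norms cannot destroy the floor.

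The results are asymptotic and concern random weights. They neither certify nor refute a floor for a trained checkpoint. The constructions need a rotary base that grows with the context, and the polynomial degrees in (c) are large. Theorem 4.1 treats each prescribed target separately.

**Open problems.** (i) The exact threshold constant for fixed $H$ and $\lambda=L^{-1/2}$. (ii) The threshold for an unmodified model with few heads and a polynomial vocabulary. (iii) Whether training preserves the three phases.

## A Proofs for the uniform floor

For a standard Gaussian vector $g$, let $w(S)=\mathbb E\sup_{x\in S\cup\{0\}}\langle g,x\rangle$, and put $\operatorname{rad}S=\sup_{x\in S}\|x\|$. The width $w$ is subadditive under Minkowski sums and unchanged by taking convex hulls. It cannot increase when each point is multiplied by its own factor in $[0,1]$. A finite subset of the unit ball has width at most $\sqrt{2\log(|S|+1)}$.

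For a standard Gaussian matrix $G$ with $k$ rows, Chevet's inequality and the matrix deviation inequality (Vershynin, 2018, Theorems 8.7.1 and 9.1.1) give

$$\mathbb E\sup_{x\in S,y\in Y}|\langle x,Gy\rangle|\le C\big(w(S)\operatorname{rad}Y+w(Y)\operatorname{rad}S\big),\qquad \mathbb E\sup_{y\in Y}\big|\|Gy\|-\sqrt k\|y\|\big|\le Cw(Y).\tag{4}$$

The first supremum is Lipschitz in $G$ with constant $\operatorname{rad}S\operatorname{rad}Y$, so Gaussian concentration applies to it. We also use the Sudakov–Fernique inequality (Adler & Taylor, 2007, Theorem 2.2.3): of two Gaussian processes with the same mean function, one whose increment variances are all larger has the larger expected supremum.

### A.1 Two one-layer estimates

**Lemma A.1 (Approximate Pythagoras).** *Let $S,Y$ be bounded sets with $\inf_{x\in S}\|x\|\ge1/2$. Put $\bar y=y/\max\{1,\|y\|\}$. Let $G$ have $d$ rows and independent $N(0,1/d)$ entries, and set*

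$$\varepsilon=\sup_{x\in S,y\in Y}\Big(|\langle\hat x,G\bar y\rangle|+\big|\|G\bar y\|-\|\bar y\|\big|\Big).$$

*Then $\mathbb E\varepsilon\le C(w(\hat S)+w(\bar Y))/\sqrt d$. If $\varepsilon\le1$, then for all $x\in S$ and $y\in Y$,*

$$\Big|\frac{\|x+\lambda Gy\|^2}{\|x\|^2+\lambda^2\|y\|^2}-1\Big|\le20\varepsilon.$$

*Proof.* The expectation bound is (4). Put $m=\max\{1,\|y\|\}$. Expanding the square gives an error of at most $2\varepsilon\lambda m\|x\|+3\varepsilon\lambda^2m^2\le4\varepsilon(\|x\|^2+\lambda^2m^2)$. Finally, $\lambda^2m^2\le4\|x\|^2+\lambda^2\|y\|^2$. □

**Lemma A.2 (SwiGLU adds in quadrature).** *Fix $c>0$, suppose $w(S)\le d^{1/2-c}$, and put $Z=\mathcal N(S)$. Then*

$$\mathbb Ew(\phi(Z))\le Cw(S),\qquad \mathbb Ew\big(\{x+\lambda D\phi(\mathcal Nx):x\in S\}\big)\le(1+C\lambda^2)w(S).$$

*Proof.* Adjoin zero to $S$, write $z=\mathcal Nx$, and note that $w(Z)\le Cw(S)$. Let $\xi,\xi'\in\mathbb R^n$ and $g,g',g''\in\mathbb R^d$ be independent standard Gaussian vectors. We claim that, for every bounded function $f$ on $S$,

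$$\mathbb E\sup_x[f(x)+\lambda\langle\xi,\phi(z)\rangle]\le\mathbb E\sup_x[f(x)+C\lambda\langle g',z\rangle]+\lambda d^{-c/2}w(Z).\tag{5}$$

Write $\langle\xi,\phi(z)\rangle=\langle y(z),Bz\rangle$, where $y(z)=n^{-1/2}\xi\odot\operatorname{swish}(Az)$. Put $M=\sup_z\|y(z)\|$. Since $|\operatorname{swish}(a)|\le|a|$, (4) gives

$$\mathbb E_AM\le Cn^{-1/2}\big(\|\xi\|+\|\xi\|_\infty w(Z)\big).$$

Concentration in $A$ and $\xi$ then gives $\mathbb E(M-C)_+\le d^{-c+o(1)}$.

We have $\|y(z)\otimes z-y(z')\otimes z'\|\le\|y(z)-y(z')\|+M\|z-z'\|$. Sudakov–Fernique in $B$ therefore lets us replace $\langle y(z),Bz\rangle$ by

$$\sqrt2\langle\xi',y(z)\rangle+\sqrt2\max\{M,C\}\langle g',z\rangle.$$

Replacing the maximum by $C$ costs at most $\sqrt2\lambda\,\mathbb E(M-C)_+\,w(Z)$.

Swish is $2$-Lipschitz, so a second comparison replaces $\langle\xi',y(z)\rangle$ by $2n^{-1/2}\langle\xi'\odot\xi,Az\rangle$. This process has the law of $2\varrho\langle g'',z\rangle$, where $\varrho=\|\xi'\odot\xi\|/\sqrt n$. Replacing $\varrho$ by one costs $C\lambda n^{-1/2}w(Z)$. This proves (5), and $f=0$ gives the first assertion.

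For the second, write $D^\top g=(\|g\|/\sqrt d)\xi$ with $\xi$ independent of $g$. Replacing this prefactor by one costs $C\lambda d^{-1/2}w(S)$. Apply (5) with $f=\langle g,\cdot\rangle$. Since $\mathcal N$ is Lipschitz, a last comparison gives

$$\mathbb E\sup_x[\langle g,x\rangle+C\lambda\langle g',z\rangle]\le\sqrt{1+C'\lambda^2}\,w(S).$$

The error terms are $O(\lambda^2w(S))$ because $\lambda=d^{-o(1)}$. □

### A.2 Proof of Theorem 3.1

Start from $S=\{E_v:v\in\mathcal V\}$. At each sublayer put $Z=\mathcal N(S)$. An attention sublayer replaces $S$ by $S+\lambda OY$, where $Y=\prod_jV_j\operatorname{conv}Z$. A feedforward sublayer replaces $S$ by its image, and we put $Y=\phi(Z)$. These sets contain every state for every prompt and attention pattern. Each is independent of the later weights.

Conditionally on $S$, Gaussian rotation invariance gives, at an attention sublayer,

$$\mathbb Ew(OY)\le\mathbb Ew(Y)\le H\sqrt{d_h/d}\;w(Z)=\sqrt H\,w(Z).\tag{6}$$

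We may assume $\gamma+\eta<1/2$. Put $W=d^{\gamma+\eta/3}$. Call a sublayer *good* if its output set has width at most $W$ and its quantity $\varepsilon$ in Lemma A.1 is at most $d^{\gamma+2\eta/3-1/2}$.

After an initial run of good sublayers, Lemma A.1 shows that all squared radii are at least $1-d^{-c}$. Hence $w(Z)\le w(S)/\sqrt{1+\nu-d^{-c}}$. By (6) and Lemma A.2, the expected output width of any sublayer, restricted to the event that its predecessors are good, is at most

$$\sqrt{2\log(|\mathcal V|+1)}\Big(1+\frac{\theta}{\sqrt{1+\nu-d^{-c}}}\Big)^L(1+C\lambda^2)^L\le d^{\gamma+o(1)}.$$

On that event, the conditional mean of $\varepsilon$ is at most $C\sqrt HW/\sqrt d$. By Markov's inequality, a given sublayer is the first bad one with probability at most $d^{-\eta/3+o(1)}$. Thus all $2L$ sublayers are good with probability $1-o(1)$, which proves the floor.

For the ceiling, (4) and concentration give $\sup_Z\|V_jz\|\le C/\sqrt H$ for every head, so attention has $\operatorname{rad}Y\le C$. Applied to the unit ball of $\ell_{4/3}$, they also give

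$$\sup_Z\|\phi(z)\|\le n^{-1/2}\sup_Z\|Az\|_4\sup_Z\|Bz\|_4\le Cn^{-1/2}(n^{1/4}+W)^2.$$

These bounds hold at all sublayers with probability $1-o(1)$. Lemma A.1 and $L\lambda^2\le1$ now bound every radius by $C(1+W^2/\sqrt d)$.

Finally, the law of the last set is rotation invariant, so we may replace $u$ by an independent uniform unit vector. When $w(S)\le W$, the conditional mean of $\sup_S\langle u,x\rangle_+$ is at most $CW/\sqrt d$. Markov's inequality completes the proof. □

### A.3 Proof of Proposition 3.3

Apply Lemma A.1 to the finite sets of actual states and branch vectors. Their normalized widths are $O(d^{(1-\epsilon)/2})$. By Markov's inequality, $\varepsilon\le d^{-\epsilon/4}$ at all $2L$ sublayers with probability $1-o(1)$. The argument also applies in setting (a). □

## B Prompts for a routed decoder

In Appendices B–D we assume $\Gamma_-\ge d^\gamma$. This forces $L\min\{\theta,1\}\to\infty$ and $\lambda\to0$.

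Write $a\prec b$, or $a=O_\prec(b)$, if for every $p$ there is a $C$ such that $|a|\le\Lambda^Cb$ with probability at least $1-e^{-\Lambda^p}$ for large $d$. Such estimates survive union bounds over $e^{O(\Lambda)}$ objects. Write $a\approx b$ for $a-b\prec d^{-1/2}$. A quantity is *negligible*, written $\mathrm{neg}$, if it is $O(\Lambda^{-p})$ for every $p$. Every negative power of $d$ is negligible.

### B.1 The routed decoder

An *input triple* $(e,x^0,x^1)$ is produced by an input stage independent of the blocks that follow. Its law is rotation invariant, $\|e\|=1$, and with probability $1-o(1)$,

$$\|x^0\|=1+o(1),\quad \|x^1\|=\|x^0\|+\mathrm{neg},\quad \|x^1-x^0\|\ge1,\quad \alpha\le\langle e,x^i\rangle=o(1).\tag{7}$$

Here $\alpha\ge\Lambda^{-O(1)}$ is deterministic. We condition on a Gram matrix satisfying (7), and put $P=I-ee^\top$.

Set $\Phi_0(i)=x^i$. For a binary word $X=X_H\cdots X_1X_0$ whose pieces have length $(H+1)^{s-1}$, define

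$$\tilde\Phi_s(X)=\Phi_{s-1}(X_0)+\lambda O_s\big(V_{s,j}\mathcal N\Phi_{s-1}(X_j)\big)_{j=1}^H,\qquad \Phi_s=\tilde\Phi_s+\lambda D_s\phi_s(\mathcal N\tilde\Phi_s).$$

The subwords form a tree, with the letters at level zero.

For bounded vectors $z_j,z_j'$ and $\|z\|\le1$, all independent of the branch weights,

$$\langle O(V_jz_j)_j,O(V_jz'_j)_j\rangle\approx\frac1H\sum_j\langle z_j,z_j'\rangle,\qquad \|D\phi(z)\|^2\approx\|\phi(z)\|^2\approx\chi(\|z\|^2).\tag{8}$$

Here $\chi(q)=q\,\mathbb E\operatorname{swish}(\sqrt qG)^2$, with $G\sim N(0,1)$, is Lipschitz and at most one on $[0,1]$. Each branch output also has inner product $\approx0$ with any vector of norm $\prec1$ that is independent of the branch weights. These estimates follow from Gaussian tails and, for $\phi$, from truncation and Hoeffding's inequality.

Put $\psi(b)=b/(b+\nu)$ and define

$$b_0=\|x^0\|^2,\quad \tilde b_s=b_{s-1}+\lambda^2\psi(b_{s-1}),\quad b_s=\tilde b_s+\lambda^2\chi(\psi(\tilde b_s)),\quad \rho_s=\sqrt{b_s+\nu}.$$

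Then $1\le\rho_s^2\le1+\nu+2L\lambda^2+o(1)$. By (8) and $(1+C\lambda^2)^L=O(1)$, a word independent of the blocks has $\|\Phi_s(X)\|^2=b_s+\mathrm{neg}$.

### B.2 Pulling back a direction

Let $u\perp e$ be a unit vector, let $\beta\in[0,1]$, and draw independent auxiliary vectors $g_j\sim N(0,I/d)$. Split $p=O^\top u$ into head components $p_j$, and set

$$m_j=P\big(\beta V_j^\top\hat p_j+\sqrt{1-\beta^2}\,g_j\big).\tag{9}$$

Given $e,u,\beta,O$, the vectors $m_j$ are independent $N(0,P/d)$.

**Lemma B.1 (One attention step).** *Suppose $e,u,\beta$ are independent of $(O,V,g)$. Suppose that $z_1,\dots,z_H$ lie in the unit ball and are functions of the $m_j$ and of variables independent of $(O,V,g)$. Put $o=(V_jz_j)_j$ and $c_j=\langle\hat m_j,z_j\rangle$. Then*

$$Oo=\langle p,o\rangle u+\|o\|g^\perp,\qquad \langle p,o\rangle\approx\frac{\beta}{\sqrt H}\sum_jc_j,\qquad \|o\|^2\approx\frac1H\sum_j\|z_j\|^2+\beta^2\sum_jc_j^2.$$

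*Conditionally on $p$, $o$, and all variables independent of $O$, the vector $g^\perp$ is $N(0,(I-uu^\top)/d)$.*

*Proof.* The vector $o$ depends on $O$ only through $p$, and $(I-uu^\top)O$ is independent of $p$. This gives the decomposition. Given $p$ and the $m_j$, Gaussian regression gives

$$V_jz_j=\beta\langle m_j,z_j\rangle\hat p_j+\zeta_j,\tag{10}$$

where $\zeta_j$ is centered Gaussian with covariance $d^{-1}(\|z_j\|^2I-\beta^2\|Pz_j\|^2\hat p_j\hat p_j^\top)$. Now use $\|p_j\|\approx H^{-1/2}$, $\|m_j\|\approx1$, $\langle\hat p_j,\zeta_j\rangle\approx0$, and $\|\zeta_j\|^2\approx\|z_j\|^2/H$. □

### B.3 Amplification

Put $x^\pm=P(x^1\pm x^0)/2$. Let $a_0\asymp d^{-1/2}$ be the mean of $|\langle u,x^-\rangle|$ over uniform unit vectors $u\perp e$. For a small constant $\delta>0$, define

$$a_s=\min\{\delta,\ a_{s-1}(1+\theta/\rho_{s-1})\}.$$

Choose $\beta_s\in[0,1]$ so that $a_s=(1+\tau_s)a_{s-1}$, where $\tau_s=\beta_s\theta/\rho_{s-1}$. Then

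$$a_s\ge\min\{\delta,\ cd^{-1/2}\Gamma_-^{(1-o(1))s/L}\}.\tag{11}$$

Let $\mathcal X_0(u)$ be the letter $i$ maximizing $\langle u,x^i\rangle$. Recursively set

$$\mathcal X_s(u)=\mathcal X_{s-1}(\hat m_H)\cdots\mathcal X_{s-1}(\hat m_1)\,\mathcal X_{s-1}(u),$$

using (9) in block $s$ with $\beta=\beta_s$ and fresh auxiliary vectors. We call $u$ the *target* of this node.

**Proposition B.2.** *Suppose that, given $e$, the unit vector $u\perp e$ is independent of the input stage and of blocks $1,\dots,s$. Then $x=\Phi_s(\mathcal X_s(u))$ satisfies, with probability at least $1-e^{-\Lambda^2}$,*

$$\langle u,x\rangle=(1+O(\delta^2))a_s+O(\Lambda^Cd^{-1/2}),\qquad \|x\|^2+\nu=\rho_s^2+O(\delta^2).$$

*Proof.* Given $e$, the target of each node is independent of the input stage and of the blocks at or below its level. Thus Lemma B.1 applies at every node. Also, the word does not depend on any feedforward weight. For a node with target $u$ and state $x$, write $a=\langle u,x\rangle$ and $b=\|x\|^2-a^2$.

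*Step 1: distinct targets at one level are nearly orthogonal.* Induct downward from the root. For children with different indices, one target is uniform and independent of the other. Two children of index zero retain their parents' inner product. For children with the same index $j\ge1$ and distinct parents,

$$\langle\hat m_j,\hat m_j'\rangle\approx\beta^2\langle\hat p_j,\hat p_j'\rangle\approx\beta^2\langle u,u'\rangle.$$

The errors add over at most $L$ levels, so all these inner products are $\approx0$. Consequently, for targets $u_k$ at one level, weights $w_k\ge0$, and any vectors with $\|y_k\|\le2$,

$$\Big\|\sum_kw_ku_k\otimes y_k\Big\|\prec\|w\|_2+d^{-1/4}\|w\|_1.\tag{12}$$

*Step 2: a linear recursion.* Mark the children of a level-$s$ node by superscripts. Equation (10) gives the exact identity

$$a=a^{(0)}+\lambda\beta_s\sum_{j\ge1}\frac{\|p_j\|\|m_j\|}{\sqrt{\|x^{(j)}\|^2+\nu}}\,a^{(j)}+\Xi,\tag{13}$$

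where $\Xi=\lambda\sum_j\langle p_j,\zeta_j\rangle+\lambda\langle u,D_s\phi_s(\mathcal N\tilde\Phi_s)\rangle\approx0$. Define $\ell=a$ at the leaves, and $\ell=\ell^{(0)}+(\tau_s/H)\sum_{j\ge1}\ell^{(j)}+\Xi$ at other nodes. We claim that every level-$s$ node satisfies

$$\ell-a_s\prec d^{-1/2}+d^{-1/4}a_s.\tag{14}$$

Unrolling expresses $\ell$ as a weighted sum of leaf values and terms $\Xi$. The weights at level $i$ are deterministic and satisfy $\|w\|_1=a_s/a_i\le C\sqrt d\,a_s$ and $\|w\|_2^2\le(1+\lambda^2)^L\le3$. By (12), it suffices to bound each fluctuation by $d^{-1/2}$ times a norm of the form in (12).

- The leaves contribute $\sum_kw_k\langle u_k,x^+\rangle+\sum_kw_k|\langle u_k,x^-\rangle|$, which has mean $a_s$. Given $e$ and the targets, each of $x^\pm$ is uniform on a sphere in $e^\perp$. Both sums have Lipschitz constant at most $\max_\pm\|\sum_k\pm w_ku_k\|$, so spherical concentration applies.
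- The feedforward terms at level $i$ sum to $\lambda\langle D_i,\sum_kw_ku_k\otimes\phi_k\rangle$. The second factor is independent of $D_i$.
- If $\beta_i=1$, then $\langle p_j,\zeta_j\rangle=\langle p_j,V_{i,j}e\rangle\langle e,z_j\rangle$. For each $j$, the weighted sum pairs $V_{i,j}e$ with the $j$th component of $O_i^\top\sum_kw_k\langle e,z_{k,j}\rangle u_k$. The projection in (9) makes this vector independent of $V_{i,j}e$, and $\|O_i\|_{\rm op}\prec1$.
- If $\beta_i<1$, then $a_i=a_s=\delta$. The weights sum to one, so $\Xi\approx0$ suffices.

This proves (14). We now work on an event where all preceding estimates hold at every node. The rest of the proof is deterministic.

*Step 3: radii.* Let $M_s$ and $\varepsilon_s$ be the maxima of $|a|$ and $|b-b_s|$ at level $s$. Lemma B.1 and (8) give $\varepsilon_0=\mathrm{neg}$ and

$$\varepsilon_s\le(1+C\lambda^2)\varepsilon_{s-1}+C\lambda^2(M_{s-1}^2+M_s^2)+C\tau_s^2M_{s-1}^2+\mathrm{neg}.$$

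Since $\tau_ia_{i-1}=a_i-a_{i-1}$, both $\sum_{i\le s}\tau_i^2a_{i-1}^2$ and $\sum_{i\le s}\tau_ia_{i-1}^2$ are at most $a_s^2$. Therefore, if

$$M_i\le2a_i+\Lambda^Cd^{-1/2}\tag{15}$$

for all $i\le s$, then $\varepsilon_s\le Ca_s^2+\mathrm{neg}$.

*Step 4: comparison.* Let $f_s$ be the maximum of $|a-\ell|/a_s$ at level $s$, so $f_0=0$. Suppose $f_i\le1/2$ for $i<s$. Then (14) gives (15) at those levels. By Step 3, the coefficient of $a^{(j)}$ in (13) is $(\tau_s/H)(1+O(a_{s-1}^2)+\mathrm{neg})$. Using $a_{s-1}\ge cd^{-1/2}$, we obtain

$$f_s\le f_{s-1}+C\tau_s(a_{s-1}^2+\mathrm{neg})\frac{M_{s-1}}{a_{s-1}}\le f_{s-1}+C\tau_sa_{s-1}^2+\mathrm{neg}.$$

Hence $f_s\le C\delta^2+\mathrm{neg}$, which closes the induction for small $\delta$. Both assertions follow. □

### B.4 The three constructions

Call a random word *blind* if each of the following retains its original Gaussian law, conditionally on the word and on all weights preceding it in the forward pass: $(Q_s,K_s)$; $O_s^\top e$; and, for $s<L$, $(A_s,B_s,D_s)$.

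**Proposition B.3.** *Each conclusion of Theorem 4.1 holds for $h=\Phi_L(X)$ with a blind word $X$.*

*Proof.* **Directions.** Take $X=\mathcal X_L(\widehat{Pu})$. Since $\langle u,e\rangle\approx0$, Proposition B.2 and (11) give the conclusion. The word depends on the blocks only through $PO_s$ and $V_{s,j}$, so it is blind.

**Large radii.** Let $\mathsf a,\mathsf b$ be the first rows of $A_L,B_L$, and use the target $\widehat{P(\mathsf a+\mathsf b)}$. The word is again blind. Apply Proposition B.2 with an independent copy of the last feedforward branch. This copy does not affect $\tilde\Phi_L$, and it changes the alignment by $\approx0$. Thus $\|\tilde\Phi_L\|=O(1)$, and $z=\mathcal N\tilde\Phi_L$ satisfies $\langle\mathsf a+\mathsf b,z\rangle\ge c\sqrt d\,a_L$.

The vector $\mathsf a-\mathsf b$ is independent of $z$, so $\langle\mathsf a-\mathsf b,z\rangle\prec1$. Both preactivations of the first neuron are therefore at least $c\sqrt d\,a_L$, and $\|\phi_L(z)\|\ge c\sqrt d\,a_L^2$. Independence of $D_L$ gives $\|h\|\ge c\lambda\sqrt d\,a_L^2-O(1)$. Now use (11).

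**Prescribed states.** Put $L_1=\lceil\sqrt{L/\min\{\theta,1\}}\rceil$ and $L_0=L-L_1$. Then $L_1=o(L)$, $L_1\lambda^2\to0$, and $L_1\min\{\theta,1\}\to\infty$. Since $\gamma>1/2$, (11) gives $a_{L_0}=\delta$.

Let the last level-$L_0$ subword consist of zeros, and call its state $x$. By (8), $\|x\|\le2$ and $\langle e,x\rangle=o(1)$. Put $v=P(y-x)$. Since $\langle e,y\rangle\approx0$, we have $\|x+v-y\|=o(1)$.

In each block $s>L_0$, form $m_{s,j}$ by (9) with

$$u=\hat v,\qquad \beta=\frac{\|v\|\rho_{L_0}}{L_1\theta\delta}=o(1).$$

Let the subword read by head $j$ at the last position consist of zeros followed by $\mathcal X_{L_0}(\hat m_{s,j})$. This specifies the whole word.

Given $e$, the vectors $m_{s,j}$ are independent of the input stage and the first $L_0$ blocks, so Proposition B.2 applies to them. The subword for $(s,j)$ is also independent of blocks $L_0+1,\dots,s-1$. By (8), its last state moves by $O(\lambda\sqrt{L_1})=o(1)$ in those blocks. Hence, in Lemma B.1 for block $s$,

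$$c_j=(1+O(\delta^2))\,\delta/\rho_{L_0}.$$

Each of the last $L_1$ blocks thus adds $(1+O(\delta^2))v/L_1$ to the last state. It also adds two Gaussian terms of total squared norm $O(\lambda^2+\beta^2\theta^2)$. Each such term has inner product $\approx0$ with the sum of its predecessors. Their sum therefore has squared norm $O(L_1\lambda^2+1/(L_1\delta^2))=o(1)$. We obtain $\|h-y\|=O(\delta^2)+o(1)$, and choose $\delta$ small.

It remains to check blindness. The word does not involve queries or keys. For $s>L_0$, it depends on block $s$ only through $PO_s$ and $V_{s,j}$. For $s\le L_0$, the same is true after conditioning on the vectors $m_{s',j}$ with $s'>L_0$, which are independent of the first $L_0$ blocks. □

## C Realizing the routing with rotary attention

**Lemma C.1.** *There is an absolute constant $C_1$ with the following property. Let a prompt of length at most $T$, where $\Theta\ge T^3$, consist of a fixed prefix followed by a blind word $X$ of length $(H+1)^L$. Suppose its input states are determined by the prompt and the input stage, have norm at most two, and satisfy $\langle e,h_t^0\rangle\ge-\mathrm{neg}$. Suppose that on the word they lie within $d^{-3}\Lambda^{-C_1L}$ of the corresponding $x^i$.*

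*There are vectors $q_{s,j}$, depending only on $K_{s,j}e$, with $\|q_{s,j}\|\le\Lambda^9\alpha^{-2}$ such that the decoder with queries $Q_{s,j}+q_{s,j}e^\top$ has its last state within $1/d$ of $\Phi_L(X)$, with probability $1-o(1)$.*

*Proof.* **A positional kernel.** Fix a head. Put $r_*=j(H+1)^{s-1}$ and $J=\lceil\log_2T\rceil$. Let $\mathsf k_l$ be the restriction of $Ke$ to the frequencies in $(2^{-l-1},2^{-l}]$. For $0\le l\le2J$, this band contains at least $d_h/(4\log_2\Theta)$ frequencies. Thus $\|\mathsf k_l\|^2\ge d_h/(4\log_2\Theta)$ except with probability $e^{-d^{1-o(1)}}$.

The function $\kappa_l(r)=\langle R^r\mathsf k_l,\mathsf k_l\rangle/\|\mathsf k_l\|^2$ is a weighted average of $\cos(r\omega)$ over the band. If $1\le|r|\le T$, some $l\le J$ has $2^{l-1}<|r|\le2^l$. For that $l$, we have $\kappa_l(r)\le\cos(1/4)<1-1/33$. Also $\kappa_{2J}(r)\ge1-4^{-J}$. Therefore

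$$\kappa=\sum_{l=0}^J\kappa_l-(J+0.99)\kappa_{2J}$$

satisfies $\kappa(0)=0.01$, $|\kappa|\le2(J+1)$, and $\kappa(r)<0$ for $1\le|r|\le T$. Set

$$q=\Lambda^7\alpha^{-2}\sqrt{d_h}\,R^{-r_*}\Big(\sum_{l=0}^J\frac{\mathsf k_l}{\|\mathsf k_l\|^2}-(J+0.99)\frac{\mathsf k_{2J}}{\|\mathsf k_{2J}\|^2}\Big).$$

If a band estimate fails, set $q=0$ instead. The norm bound follows.

**Every position keeps its $e$-component.** We may assume $\|O_s\|_{\rm op},\|V_{s,j}\|_{\rm op}\le3$, so each concatenated head output has norm at most $3\sqrt H$. By blindness, this output is independent of $O_s^\top e$, and (8) applies to every feedforward branch before the last. Up to that last branch, all radii are therefore at most $\Lambda$, and $\langle e,h_t^s\rangle\approx\langle e,h_t^0\rangle$. This holds however the attention mass is distributed.

**The logits.** The states entering block $s$ are independent of $(Q_s,K_s)$. By Gaussian tails, all unperturbed logits are at most $\Lambda$ in absolute value, with probability $1-o(1)$. Since $KP$ is independent of $Ke$, the perturbation contributes

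$$\Lambda^7\alpha^{-2}\,\kappa(t-t'-r_*)\,\langle e,z_t\rangle\langle e,z_{t'}\rangle+O_\prec(d^{-1/2}).$$

Suppose $t$ and $t-r_*$ both lie in the word. This contribution is at least $c\Lambda^5$ at $t'=t-r_*$, and at most $o(1)$ elsewhere. The head thus places mass at least $1-e^{-\Lambda^3}$ at the desired position.

**Propagation of errors.** Blindness gives $\|A_sz\|_\infty,\|B_sz\|_\infty\le\Lambda$ at all routed inputs $z$ for $s<L$. We also have

$$\sqrt n\,\|\phi(z')-\phi(z)\|\le2\|A(z'-z)\|\,\|Bz'\|_\infty+\|Az\|_\infty\|B(z'-z)\|.$$

Consequently $\|\phi(z')-\phi(z)\|\le C\Lambda\|z'-z\|$ when $\|z'-z\|\le d^{-1/2}$. Let $\epsilon_s$ be the largest error at the last position of a level-$s$ node. The standard operator-norm bounds give

$$\epsilon_s\le\Lambda^{C}(\epsilon_{s-1}+e^{-\Lambda^3}).\tag{16}$$

The last feedforward branch costs at most a further factor $d$. Choosing $C_1$ large gives $\epsilon_L\le1/d$. □

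**Proof of Theorem 4.1 in setting (a).** Take $x^i=E_i$ for $i=0,1$. Let $e'$ be the unit vector along $E_0+E_1$. Let $e''$ be the unit vector along the projection of $E_2$ onto $\{E_0,E_1\}^\perp$. With $e=\lambda e'+\sqrt{1-\lambda^2}\,e''$, condition (7) holds for $\alpha=\lambda/2$. Apply Proposition B.3 and Lemma C.1 with an empty prefix. Each perturbation has norm at most $4\Lambda^9\lambda^{-2}\le\Lambda^{11}$. □

## D Removing the perturbation

**Lemma D.1.** *Let $\sigma,\sigma'$ be independent uniform elements of a finite set. Let $\Delta_\sigma$ be a shift of the collection of query matrices that depends only on $\sigma$ and the other weights. If $\mathbb E\exp\langle\Delta_\sigma,\Delta_{\sigma'}\rangle\le1+o(1)$, then the shifted and unshifted weight laws have total variation distance $o(1)$.*

*Proof.* The likelihood ratio is $\mathbb E_\sigma\exp(\langle Q,\Delta_\sigma\rangle-\|\Delta_\sigma\|^2/2)$. Its mean is one, and its second moment is the stated expectation. It therefore converges to one in $L^1$. □

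The existence of a suitable prompt is an event determined by the weights. It thus suffices to prove Theorem 4.1 under shifts satisfying this lemma.

### D.1 Setting (b)

Split the vocabulary into $\lfloor|\mathcal V|/3\rfloor$ disjoint triples. Let $\Delta_\sigma$ be the shift of setting (a) built from triple $\sigma$. Then $|\langle\Delta_\sigma,\Delta_{\sigma'}\rangle|\le\Lambda^{23}|\langle e_\sigma,e_{\sigma'}\rangle|$.

For distinct triples the directions are independent and uniform, so the exponential moment is $1+o(1)$. Equal triples contribute at most $e^{\Lambda^{23}}/\lfloor|\mathcal V|/3\rfloor=o(1)$. Apply Lemma D.1. □

### D.2 Setting (c)

Here $\Lambda$ is polylogarithmic, while $\Lambda^L$ and $T_0=(H+1)^L$ are polynomial in $d$. We use a constant number $k$ of blocks as the input stage. Put $\alpha=\frac12(\lambda/2)^k$. Since $H\lambda^4/16\ge\log d$, we can choose $k$, depending only on $C_0$, so that

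$$H^k\alpha^4\ge\Lambda^{19}.\tag{17}$$

Put $M=(H+1)^k$, $N=d^{C_2}$, $T=2MN$, and $\mu=C_3\sqrt{\log T}$. Here $C_3$ is a large absolute constant, and the integer $C_2$ is chosen in Step 3. We assume $\Theta\ge T^4$ and $|\mathcal V|\ge de^{5\mu^2}$. Both are polynomial requirements.

*Step 1: composite tokens.* Split the vocabulary into $2M$ parts of size $\lfloor|\mathcal V|/(2M)\rfloor$. The seed $\sigma$ selects one token from each part. Arrange the selected tokens into two words of length $M$, and name their last letters $0$ and $1$.

Give each word the tree structure of Appendix B. An *edge* of block $s$ and head $j\ge1$ joins the last letter $v$ of a level-$s$ node to the last letter $v'$ of its $j$th child. Every nonfinal letter is the child end of exactly one edge. Form a prefix by listing the nonfinal letters in order, each repeated $N$ times. The *reference states* are the states of the two prompts obtained by appending $0$ or $1$ to this prefix.

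For each edge, let $\mathsf k$ be the restriction of $K_{s,j}E_{v'}$ to frequencies at most $\Theta^{-1/2}$. Add $qE_v^\top$ to $Q_{s,j}$, where $q=\mu\sqrt{d_h}\,\mathsf k/\|\mathsf k\|^2$. Since $\|\mathsf k\|^2/d_h\approx1/2$, we have $\|q\|\le2\mu$; on the exceptional event we set $q=0$. At offsets up to $T$, these coordinates rotate by at most $1/d$.

Fix the seed. Reference states are independent of all later weights. By (8), throughout the first $k$ blocks they stay within $o(1)$ of their embeddings, and $\langle E_v,h_t\rangle\approx\mathbf 1\{X_t=v\}$ for every selected token $v$.

With probability $1-o(1)$, every unperturbed logit between reference states, at every offset up to $T$, is at most $\mu/20$ in absolute value. An edge adds $\approx\mu\langle E_v,z_t\rangle\langle E_{v'},z_{t'}\rangle$ to a logit. The total added term therefore lies in $[\mu/3,\mu]$ when the two tokens form an edge of that head, and is $o(1)$ otherwise. Thus each parent attends to the copies of its child, apart from mass $2Me^{-\mu/5}=\mathrm{neg}$.

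Let $x^0,x^1$ be the last reference states after block $k$. Apply the error estimate (16), with this leaked mass, for $k$ blocks. It shows that each $x^i$ is within negligible distance of $\Phi_k$ evaluated on its word, with the token embeddings at the leaves. By (8), $\|x^1\|-\|x^0\|$ is negligible. The first three conditions in (7) follow.

*Step 2: the common direction.* Assign a signature $F=E_v$ to each leaf. To a level-$s$ node assign $F=O_s(V_{s,j}F_j)_{j=1}^H$, where $F_j$ is the signature of its $j$th child. For any reference state, (8) gives

$$\langle F,h_t^s\rangle\approx\frac\lambda H\sum_j\sum_{t'}\pi_{tt'}^{s,j}\langle F_j,\mathcal Nh_{t'}^{s-1}\rangle.$$

By induction, this is always at least $-\mathrm{neg}$. It is at least $(\lambda/2)^s$ when position $t$ carries the node's last letter.

The two root signatures are nearly orthonormal. Let $e$ be their normalized sum. Then $\langle e,x^i\rangle\ge\alpha$, and every reference state after block $k$ has $e$-component at least $-\mathrm{neg}$. Since $\langle e,E_i\rangle\approx0$, we also have $\langle e,x^i\rangle=o(1)$. The construction commutes with rotations, so $(e,x^0,x^1)$ is an input triple.

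The vector $e$ does not depend on the queries. If two seeds agree in $m$ places, repeated use of (8) gives

$$|\langle e_\sigma,e_{\sigma'}\rangle|\le m/H^k+O_\prec(d^{-1/2}).\tag{18}$$

*Step 3: appending a word.* Append any binary tail of length at most $T_0$ to the prefix. Compare position $t$ of this prompt with position $t-r$ of a reference prompt, where $0\le r\le T_0$ and the two tokens agree. Let $\epsilon_s$ be the largest distance between such states after block $s$, over all these choices. Then $\epsilon_0=0$, and every tail state is within $\epsilon_s$ of the last state of the corresponding reference prompt.

Suppose $\epsilon_{s-1}\le d^{-4}$. By Step 1, all logits of block $s$ on either prompt are at most $\log d$ in absolute value. If the compared positions lie in the first run of repeated tokens, their states coincide. Otherwise both attention rows have at least $N$ entries, so each entry is at most $d^2/N$.

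Pair position $t'$ with $t'-r$. The relative offsets agree, and the tokens agree for all but $O(MT_0)$ positions. On the matched positions, logits and values differ by at most $d^C\epsilon_{s-1}$. Softmax is Lipschitz from $\ell_\infty$ to $\ell_1$, and the feedforward branch is $d$-Lipschitz on the unit ball. Hence

$$\epsilon_s\le d^C(\epsilon_{s-1}+T_0/N).$$

Since $k$ is constant, a sufficiently large $C_2$ closes the induction and gives $\epsilon_k\le d^{-3}\Lambda^{-C_1L}$.

We can now apply Proposition B.3 and Lemma C.1 to the remaining $L-k$ blocks. Removing $k$ blocks changes the gain by a factor $d^{o(1)}$. Thus Theorem 4.1 holds for the shifted model, with prompts of length at most $T$.

*Step 4: the shifts are undetectable.* Let $\Delta_\sigma$ collect the shifts from Step 1 and Lemma C.1. It does not depend on the queries, and its norm is always at most $\Lambda^{O(1)}$.

Suppose two seeds agree in $m$ places. In the first $k$ blocks, edges with different child tokens have $\langle q,q'\rangle\approx0$. At most $m$ pairs of edges share a child token, and each contributes at most $4\mu^2$ to $\langle\Delta_\sigma,\Delta_{\sigma'}\rangle$. The later blocks contribute at most $\Lambda^{19}\alpha^{-4}|\langle e_\sigma,e_{\sigma'}\rangle|$. By (17) and (18),

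$$\langle\Delta_\sigma,\Delta_{\sigma'}\rangle\le5\mu^2m+O_\prec(d^{-1/2}).$$

The exceptional event in $\prec$ contributes $o(1)$ to the exponential moment, by the deterministic norm bound. Since $m$ is binomial,

$$\mathbb E\exp\langle\Delta_\sigma,\Delta_{\sigma'}\rangle\le(1+o(1))\Big(1+\frac{e^{5\mu^2}}{\lfloor|\mathcal V|/(2M)\rfloor}\Big)^{2M}=1+o(1).$$

Lemma D.1 transfers the conclusions to the unmodified initialization. This completes the proof of Theorem 4.1. □
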